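# How Far Can Node-Wise Degree Corrections Go? A 6/11 Exponent for Spectral Bipartitioning of Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. recently proposed ASCENT, a spectral clustering method with a separate degree correction for each node, and suggested learning these corrections. We study the limit of any such method by letting an oracle choose them. Let $\phi$ and $\psi$ be the average conductances of the best and second-best bipartitions of a weighted graph on $N$ nodes. We construct graphs on which, for every correction, every sweep cut of the two leading eigenvectors has average conductance $\Omega(\phi^{6/11})$. A second family gives $\Omega(N\phi)$, so corrections do not improve the worst-case approximation ratio $\Theta(N)$.

The exponent $6/11$ is sharp for exact recovery on graphs whose smaller optimal cluster has a dangling tail and whose other cluster has an interior node. On such graphs, $\psi\ge512\,\phi^{6/11}$ guarantees that some correction makes the optimum a sweep cut. Constant corrections and those of ASCENT need $\psi=\Omega(\phi^{1/2})$ in the worst case.

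The lower bounds also hold for exact $K$Means rounding in two settings: $K=2$ with two eigenvectors, and $K=4$ with the ASCENT embedding on a two-component graph. In these settings the $\phi^{6/11}$ bound extends to simple unweighted graphs, for corrections at most any prescribed multiple of the maximum degree.

## 1 Introduction

Spectral clustering (SC) approximates a minimum-conductance partition by rounding leading eigenvectors of $D^{-1/2}AD^{-1/2}$, where $A$ and $D$ are the adjacency and degree matrices. Degree-corrected spectral clustering (DCSC), such as RSC [2], replaces $D$ by $D+\tau I$. ASCENT [1] uses $D+\operatorname{diag}(\tau_1,\dots,\tau_N)$ and obtains $\{\tau_i\}$ by repeatedly averaging degrees over neighborhoods. Its authors tune this rule by the average conductance of the output, and they list learnable node-wise corrections as a direction for improvement.

**Related Analysis of Clustering Quality.** The analyses in [1, 3, 4] give upper bounds on the clustering error of a given operator. Existing lower bounds [5, 6, 7] also fix the operator. Neither kind of result says what can be gained by optimizing $N$ corrections for the input graph.

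**Present Analysis & Extension.** We allow $\{\tau_i\}$ to depend arbitrarily on the graph and its optimal partition. A lower bound in this model applies to every architecture and training procedure that outputs corrections. We consider three questions about sweep cuts of weighted graphs.

- **Q1**: Can learned corrections improve the worst-case approximation ratio of SC?
- **Q2**: Can they provably outperform all constant corrections and the averaging rule of ASCENT?
- **Q3**: How isolated must the optimal bipartition be for some correction to recover it?

The answers are no, yes, and $\psi\asymp\phi^{6/11}$. The last answer concerns *anchored* graphs, whose smaller optimal cluster has a dangling tail and whose other cluster has an interior node (Definition 3.3). Table 1 summarizes the comparison.

**Table 1.** Worst-case behavior of sweep cuts on weighted graphs.

| Correction | Order of $\psi$ needed to guarantee exact recovery (anchored graphs) | Approximation ratio |
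|---|---|---|
| None (cf. [5, 7, 8]) | $\Theta(\phi^{1/2})$ | $\Theta(N)$ |
| Best constant, or best setting of ASCENT's rule | $\Omega(\phi^{1/2})$ | $\Omega(N)$ |
| **Best node-wise correction (this paper)** | $\Theta(\phi^{6/11})$ | $\Theta(N)$ |

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the two matching bounds. Section 5 extends the lower bounds to $K$Means, the ASCENT embedding and simple graphs. Section 6 lists limitations. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Lower Bounds for Spectral Partitioning

Guattery and Miller [5] showed that spectral methods can miss the cut between two long, weakly coupled pieces. Urschel and Zikatanov [6] gave further examples for bisection. The closest recent result [7] constructs a weighted graph from two cycles on which every threshold cut of every eigenvector of the normalized Laplacian loses a factor $\Omega(N)$. That result ranges over all eigenvectors of one operator. Ours ranges over all diagonal normalizations and concerns their leading eigenvectors.

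We borrow the idea of coupling two long pieces from these works. The usual ladder coupling is not enough here, because a suitable correction recovers its optimal cut exactly (Remark 4.7).

### 2.2 Optimized Operators

Additive diagonal terms were optimized by Donath and Hoffman [9] and by Boppana [10]. Koutis and Le [11] improve spectral clustering by modifying the graph, and Kwok, Lau and Tung [12] study eigenvalues optimized over edge weights. Lin and Shirazi [13] ask which Fiedler vectors arise when edge weights vary. In our problem the edge weights are fixed and only the normalization is free.

Our proofs use several classical tools: Wronskian comparison from Sturm theory, the ground-state transform, and Picone's inequality. The potential in Appendix C is a degree-normalized personalized PageRank vector of a reweighted graph. Level sets of such vectors were used for partitioning in [14].

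## 3 Problem Statements & Preliminaries

Let $G=(V,E)$ be an undirected loopless graph with $N$ nodes and positive edge weights $A_{ij}$. Write $d_i:=\sum_jA_{ij}$ and $\mu(C):=\sum_{i\in C}d_i$, and let $w(C,C')$ be the total weight between disjoint sets $C$ and $C'$.

**Definition 3.1 (Average Conductance).** A partition $(C_1,\dots,C_K)$ has **average conductance** $\frac1K\sum_r w(C_r,V\setminus C_r)/\mu(C_r)$. Its minimum is $\bar\phi_K(G)$. For $K=2$ we write $\phi:=\bar\phi_2(G)$ and fix an optimal bipartition $(S,T)$ with $\mu(T)\le\mu(S)$. We let $\psi$ be the minimum average conductance over all other unordered bipartitions.

A **correction** is a vector $\tau\in\mathbb R^N_{\ge0}$. Put
$$W:=D+\operatorname{diag}(\tau),\qquad L_\tau:=W^{-1/2}AW^{-1/2}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L_\tau$, with orthonormal eigenvectors $\mathbf u_1,\mathbf u_2,\dots$. Multiplying $W$ by a positive scalar does not change the eigenvectors. We may therefore treat $W=\operatorname{diag}(W_i)$ as an arbitrary positive diagonal matrix.

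**Definition 3.2 (Realizable Bipartition).** Let $G$ be connected, and take $\mathbf u_1>0$. A **sweep cut** is a bipartition $(\{f>t\},\{f\le t\})$, where $f:=\mathbf u_2/\mathbf u_1$ entrywise. A bipartition is **realizable** if it is a sweep cut for some correction and some choice of $\mathbf u_2$.

For $\tau=0$ these are the usual sweep cuts.

**Definition 3.3 (Anchored Graph).** A **tail** in $T$ is a set $Y\cup\{r\}\subset T$ such that

- $Y$ is connected and has at least two nodes;
- $r\notin Y$ has exactly two neighbors, $o'\in Y$ and $o\in T\setminus Y$;
- $ro'$ is the only edge leaving $Y$.

A connected graph is **anchored** if $T$ contains a tail and some node of $S$ has no neighbor in $T$.

For example, a dangling path of three nodes attached inside $T$ is a tail.

We use two published results.

**Cheeger inequalities** ([8], equation (1.1) and Theorem 1.2). Let $\tau=0$ and $\nu_k:=1-\lambda_k$. The minimum of $w(C,V\setminus C)/\min\{\mu(C),\mu(V\setminus C)\}$ over sweep cuts is at most $\sqrt{2\nu_2}$, and at most $O(k)\nu_2/\sqrt{\nu_k}$ for each $k\ge2$. Since $\nu_2\le2\phi$ and $\nu_N\ge1$, some sweep cut has average conductance at most
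$$\min\{2\sqrt\phi,\ O(N)\phi\}.\tag{1}$$

**Fiedler's theorem** [15]. If $u$ is an eigenvector for the second largest eigenvalue of an irreducible nonnegative symmetric matrix, then $\{i:u_i\le0\}$ induces a connected subgraph.

## 4 Proposed Analysis on the Limits of Node-Wise Corrections

### 4.1 A Lower Bound for All Corrections

The unknown $W$ can be eliminated by taking the Wronskian of two vectors along a path. The following lemma turns growth of the Wronskian into a bound that does not involve the reference vector $h$.

**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m\ge6$, $h_1,\dots,h_m>0$ and $b_1,\dots,b_m\ge0$. Put $J_j:=h_jb_{j+1}-b_jh_{j+1}$, and assume $J_1\ge0$. Let $s,\sigma,\kappa>0$.*

- *(i) If $J_j-J_{j-1}\ge sh_j$ for $1<j<m$, then $\sum_jb_j\ge c_0sm^3$.*
- *(ii) If $J_j-J_{j-1}\ge\sigma b_j+\kappa h_j(h_{j-1}+h_{j+1}+\sigma)$ for $1<j<m$, then $\sum_jb_j\ge c_0\kappa\sigma m^5$.*

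**Lemma 4.2.** *Let $H$ be a positive semidefinite tridiagonal matrix of order $m\ge12$ with $H_{j,j+1}=H_{j+1,j}=-1$. If $b\ge0$ and $(Hb)_j\le-s<0$ for $1<j<m$, then $\sum_jb_j\ge c_1sm^3$, where $c_1:=c_0/8$.*

Appendix A proves both lemmas.

**Construction.** For integers $\ell,n\ge12$ and reals $p>0$ and $\Lambda\ge1$, define $G(\ell,n,p,\Lambda)$ as follows.

- Take two disjoint copies of a path. Each contains four **long blocks** of $2\ell$ consecutive nodes, followed by four **short blocks** of $n$ consecutive nodes.
- Four further nodes lie between any two consecutive blocks and at each end of each path.
- The middle edge of every long block has weight $\Lambda$. All other path edges have weight $1$.
- For $r=1,\dots,4$, join every node of the $r$-th long block of each path to every node of the $r$-th short block of the other path, with weight $p$. These two blocks are **partners**.

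**Lemma 4.3.** *Let $C_0:=4/c_1^2$. The bipartition of $G(\ell,n,p,\Lambda)$ into its two paths is not realizable if*
$$p^2\ell^3n^3\ge C_0\qquad\text{and}\qquad p^2\max\{\ell^5,\sqrt\Lambda\}\ge C_0.\tag{2}$$

The proof is in Appendix B. Its idea is that, by Lemma 4.2, a block can stay on its own side of the threshold only if it outweighs its partner. The first condition in (2) prevents both partners from doing so. A nonzero threshold offers another option, because a correction can amplify $\mathbf u_2$ relative to $\mathbf u_1$ on the short block. The second condition rules this out.

**Theorem 4.4 (Main Lower Bound).** *There are two infinite families of anchored weighted graphs whose optimal bipartition is unique and not realizable, and which satisfy, respectively,*

- *(i) $\phi\to0$ and $\psi=\Omega(\phi^{6/11})$;*
- *(ii) $N\to\infty$ and $\psi=\Omega(N\phi)$.*

*For every correction, every sweep cut of these graphs has average conductance at least $\psi$.*

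*Proof.* Let $\mu_0$ be the volume of either path. The bipartition into the two paths has average conductance $16p\ell n/\mu_0$. Every other bipartition cuts a path edge, so its average conductance is at least $1/\mu_0$. The ends of the paths supply a tail and a node without cross edges.

For (i), take $\ell=k^3$, $n=k^2$, $\Lambda=1$ and $p=\sqrt{C_0}\,k^{-15/2}$, with $k$ large. Then (2) holds, $\mu_0=\Theta(k^3)$ and $16p\ell n=\Theta(k^{-5/2})$. Hence $\phi=\Theta(k^{-11/2})$ and $\psi\ge1/\mu_0=\Omega(\phi^{6/11})$.

For (ii), take $\ell=n=k$, $\Lambda=k^{12}$ and $p=\sqrt{C_0}\,k^{-3}$. Then (2) holds, $N=\Theta(k)$ and $16p\ell n=\Theta(1/k)$. Hence $\psi\ge1/\mu_0=\Omega(N\phi)$.

Lemma 4.3 applies to both families. ∎

### 4.2 A Matching Upper Bound

**Theorem 4.5 (Sharpness).** *Let $G$ be an anchored weighted graph with $\psi\ge512\,\phi^{6/11}$. Then there is a correction for which $\lambda_2$ is simple and the optimal bipartition is a sweep cut.*

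Appendix C gives the proof. We choose node weights that maximize an electrical energy minus a penalty on the cut. If the associated potential varied slowly across $S$, raising the weights on a thin layer between two of its levels would increase this objective. Some level therefore separates $S$ from $T$. The tail allows us to realize that potential exactly as a multiple of $\mathbf u_1/\mathbf u_2$.

Theorems 4.4(i) and 4.5 answer **Q3**: *on anchored weighted graphs, the threshold for guaranteed exact recovery by the best correction is $\psi=\Theta(\phi^{6/11})$.*

### 4.3 Comparison with Existing Corrections

The next two remarks answer **Q1** and **Q2**.

**Remark 4.6.** *On connected weighted graphs, the best sweep cut has worst-case approximation ratio $\Theta(N)$, both without a correction and with the best node-wise correction.*

*Proof.* Combine (1) with Theorem 4.4(ii). ∎

**Remark 4.7.** *There are regular anchored weighted graphs with $\phi\to0$ and $\psi=\Omega(\phi^{1/2})$ on which the following holds. For every constant correction and every setting of ASCENT's averaging rule, each sweep cut mis-clusters half of the nodes. For some node-wise correction, a sweep cut mis-clusters none.*

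*Proof.* We use a regular version of the classical weakly coupled ladder. Take a path on $2n$ nodes with edge weights $1-\epsilon,1,1-\epsilon,\dots,1-\epsilon$. At each end attach a triangle through a new node with two unit edges. The triangle has weights $\frac12,\frac12$ at the attachment node and $\frac32$ on the opposite edge. Take two copies, and join corresponding nodes of the $2n$-node paths with weight $\epsilon=C/n^2$.

Every degree is $2$. For fixed $C$ and large $n$, the two copies form the optimal bipartition, $\phi=\Theta(n^{-2})$ and $\psi=\Omega(1/n)$. The graph is anchored, and Theorem 4.5 applies for large $n$.

Averaging degrees gives a constant correction on a regular graph, and then $L_\tau$ is a multiple of $A$. Let $\mathcal L$ be the combinatorial Laplacian of one copy, and let $\Pi$ be the coordinate projection onto its $2n$ path nodes. The matrix $2I-A$ acts as $\mathcal L$ on vectors symmetric between the copies, and as $\mathcal L+2\epsilon\Pi$ on antisymmetric vectors.

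A linear test function shows that the second smallest eigenvalue of $\mathcal L$ is $O(n^{-2})$. Each of the eight extra nodes is within distance three of the path, so $\|\xi\|^2=O(\xi^T\mathcal L\xi+\xi^T\Pi\xi)$. All antisymmetric eigenvalues are therefore $\Omega(\epsilon)$. For a large constant $C$, the vector $\mathbf u_2$ is symmetric, and every sweep cut keeps each node with its mirror image. ∎

## 5 Extension: $K$Means, ASCENT and Simple Graphs

DCSC normalizes the rows of an embedding $F$ and applies $K$Means. We take the output to be any global minimizer of the usual $K$Means objective, and consider two settings.

- **RSC setting:** $K=2$ and $F=[\mathbf u_1,\mathbf u_2]$, on a connected graph.
- **ASCENT setting:** $K=4$ and $F=[\lambda_1\mathbf u_1,\dots,\lambda_5\mathbf u_5]$, on a graph with two components.

In the second setting, each eigenvector is chosen to be supported on one component, and zero rows are left at zero. If $\lambda_5>\lambda_6$, any other choice of eigenvectors gives an isometric embedding.

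**Lemma 5.1.** *Consider a finite collection of points, at least $K$ of which are distinct.*

- *(i) In an optimal $K$Means solution, all clusters are nonempty and every point is strictly closest to its own center.*
- *(ii) If $K=2$ and the points lie on an open half circle, an optimal solution splits them by an angular threshold.*

**Theorem 5.2.** *Use a graph from Theorem 4.4 in the RSC setting, or two disjoint copies of it in the ASCENT setting. For every correction, the output has average conductance $\Omega(\bar\phi_K^{6/11})$ for family (i), and $\Omega(N\bar\phi_K)$ for family (ii).*

Appendix D proves both statements. Replacing nodes by large sets then gives a result for simple graphs, the class considered in [1].

**Theorem 5.3.** *There is an absolute constant $c>0$ such that the following holds in each of the two settings. For every $R\ge1$ and $\delta>0$, there is a simple unweighted graph with $d_{\max}\le3d_{\min}$ and $0<\bar\phi_K\le\delta$ on which every correction with $0\le\tau_i\le Rd_{\max}$ gives an output of average conductance at least $c\,\bar\phi_K^{6/11}$.*

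The proof is in Appendix E. The constant $c$ does not depend on $R$. ASCENT with scale parameter $\theta$ satisfies $\tau_i\le\theta d_{\max}$ at every depth.

## 6 Conclusion

For sweep cuts of weighted graphs, node-wise corrections leave the worst-case approximation ratio at $\Theta(N)$. On anchored graphs they move the exponent for exact recovery from $1/2$ to $6/11$, and no further. The results have three limitations.

**Scope of the Upper Bound.** Theorem 4.5 is an existence result whose construction uses the optimal cut. Its hypotheses force the two edges at $r$ to outweigh that cut, so it concerns weighted graphs only. It does not give a sweep cut of conductance $O(\phi^{6/11})$ on every graph. For that problem we only know that the best exponent lies in $[1/2,6/11]$.

**Additional Eigenvectors.** Our bound for the $(K+1)$-dimensional embedding uses two components. It does not cover ASCENT on connected graphs or with $K=2,3$.

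**Large Corrections on Simple Graphs.** The graph in Theorem 5.3 depends on $R$. We leave open the power of unrestricted corrections on simple graphs.

## Appendix A: Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** In case (ii) put $s:=\kappa\sigma$, so that the hypothesis of (i) holds in both cases. Let $y_j:=b_j/h_j$ and $Z_j:=y_jJ_j$. Since $J_j=h_jh_{j+1}(y_{j+1}-y_j)$, the sequences $J$, $y$ and $Z$ are nonnegative and nondecreasing. From $J_2\ge sh_2$ we get $y_3\ge s/h_3$. Also $J_3\ge sh_3$, so $Z_3\ge s^2$.

For $4\le j\le m-2$, write $e:=h_jh_{j+1}$. Then
$$Z_{j+1}-Z_{j-1}\ge J_j(y_{j+1}-y_j)+y_j(J_{j+1}-J_{j-1}).$$
The first term equals $Z_j^2/(ey_j^2)$. For the second we use the hypothesis at $j$ and $j+1$, together with $h_j+h_{j+1}\ge\sqrt e$.

A sum of nonnegative terms is at least any weighted geometric mean of them. In case (i), the weights $(\frac13,\frac23)$ give
$$Z_{j+1}-Z_{j-1}\ge\frac{Z_j^2}{ey_j^2}+s\sqrt e\,y_j\ge s^{2/3}Z_j^{2/3}.$$
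In case (ii), the weights $(\frac37,\frac27,\frac27)$ give
$$Z_{j+1}-Z_{j-1}\ge\frac{Z_j^2}{ey_j^2}+\sigma\sqrt e\,y_j^2+\kappa ey_j\ge s^{2/7}Z_j^{6/7}.$$

Set $q=3$ in case (i) and $q=7$ in case (ii), and put $z_j:=Z_j/s^2$. We have $z_3\ge1$ and $z_{j+1}\ge z_{j-1}+z_{j-1}^{1-1/q}$. For $z\ge1$, the mean value theorem gives
$$(z+z^{1-1/q})^{1/q}\ge z^{1/q}+\frac1{2q}.$$
Hence $Z_r\ge s^2(r/4q)^q$ for $r:=\lfloor m/2\rfloor$.

For $r\le j<m$,
$$\frac1{y_j}-\frac1{y_{j+1}}=\frac{J_j}{b_jb_{j+1}}\ge\frac{J_r}{b_jb_{j+1}}.$$
Summing gives $\sum_{j=r}^{m-1}(b_jb_{j+1})^{-1}\le1/Z_r$. By convexity of $t\mapsto t^{-2}$,
$$\sum_jb_j\ge\sum_{j=r}^{m-1}\sqrt{b_jb_{j+1}}\ge(m-r)^{3/2}Z_r^{1/2}\ge c_0\,s\,m^{(q+3)/2}.$$
This proves both parts. ∎

**Lemma 4.2.** By Perron–Frobenius, the smallest eigenvalue of $H$ has a positive eigenvector $h$, and $Hh\ge0$. With $J_j$ as in Lemma 4.1,
$$J_j-J_{j-1}=b_j(Hh)_j-h_j(Hb)_j\ge sh_j.$$
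Start at an index minimizing $b_j/h_j$ and renumber toward the farther end. The resulting segment has at least $m/2$ nodes and satisfies $J_1\ge0$. Apply Lemma 4.1(i). ∎

## Appendix B: Proof of Lemma 4.3

Suppose that the two paths form a sweep cut for some $W$. The graph contains an induced matching of two edges, so $\lambda_2>0$ by interlacing. Rescale $W$ so that $\lambda_2=1$ and $\lambda_1=1+\kappa$, with $\kappa>0$.

Choose a threshold $t\ne0$ strictly between the values of $f$ on the two paths. After changing the sign of $\mathbf u_2$ if needed, $t>0$. Let $S$ be the path with $f>t$, and let $T$ be the other. Put
$$u:=W^{-1/2}\mathbf u_2,\qquad x:=tW^{-1/2}\mathbf u_1,\qquad b:=x-u.$$
Then
$$Au=Wu,\qquad Ax=(1+\kappa)Wx,\qquad u>x>0\text{ on }S,\qquad b>0\text{ on }T.$$
The matrix $H:=W-A$ has exactly one negative eigenvalue. The matrix $H':=(1+\kappa)W-A$ is positive semidefinite, and
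$$H'b=-\kappa Au.\tag{3}$$

By Fiedler's theorem, $\{u\le0\}$ is a subpath of $T$. There are two cases.

**(Case 1) This subpath contains the second and third long blocks of $T$.**

Form the union of each of these blocks with its partner. No edge joins the two unions, so $H$ is positive semidefinite on at least one of them. Denote its long block by $B$ and its short block by $B'$. Put $\alpha:=\sum_{B'}u_i>0$ and $\beta:=\sum_B|u_j|$.

At interior nodes $j$ of the first half of $B$, and at interior nodes $i$ of $B'$,
$$W_j|u_j|-|u_{j-1}|-|u_{j+1}|=-p\alpha,\qquad W_iu_i-u_{i-1}-u_{i+1}=-p\beta.$$
Lemma 4.2 gives $\beta\ge c_1p\alpha\ell^3>0$, and then $\alpha\ge c_1p\beta n^3$. Thus $c_1^2p^2\ell^3n^3\le1$, contradicting (2).

**(Case 2) Some node of the second or third long block has $u>0$.**

Then $u>0$ from that node to one end of $T$. This stretch contains a whole long block $B$ and its path neighbors. Number the nodes of $T$ as $1,2,\dots$ from that end. Let $B'$ be the partner of $B$, and put
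$$\alpha:=\sum_{B'}u_i,\qquad\sigma:=p\alpha,\qquad\beta:=\sum_Bb_j,\qquad\gamma:=\sum_{B'}|b_i|.$$
All four numbers are positive.

Define $J_0:=0$, $J_j:=A_{j,j+1}(u_jb_{j+1}-b_ju_{j+1})$ and $y_j:=b_j/u_j$. Let $\sigma_j:=\sum_{i\in S}A_{ji}u_i\ge0$, which equals $\sigma$ on $B$. For $j$ up to the last node of $B$,
$$J_j-J_{j-1}+\sum_{i\in S}A_{ji}(u_jb_i-b_ju_i)=u_j(Ab)_j-b_j(Au)_j=\kappa x_j(Au)_j.$$
Since $b<0$ on $S$ and $x_j>u_j>0$, this gives
$$J_j-J_{j-1}\ge\sigma_jb_j+\kappa u_j(Au)_j.\tag{4}$$
Every term of $(Au)_j$ is nonnegative here. We draw two consequences.

First, $J_j\ge\kappa A_{j,j+1}u_ju_{j+1}$, so $y_{j+1}\ge y_j+\kappa$. At least four nodes precede $B$. Hence $y\ge4\kappa$ on $B$, and
$$\kappa\sum_Bu_j\le\beta/4.\tag{5}$$

Second, Lemma 4.1(ii) on the first half of $B$, with $h=u$, gives $\beta\ge c_0\kappa\sigma\ell^5$. If $(j,j+1)$ is the middle edge of $B$, then (4) also gives
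$$b_j\ge\frac{J_{j-1}}{u_{j-1}}\ge\kappa\sigma,\qquad b_{j+2}\ge\frac{J_{j+1}}{u_{j+1}}\ge\kappa\Lambda u_j,$$
$$b_{j+3}\ge\frac{J_{j+2}}{u_{j+2}}\ge\sigma y_{j+2}\ge\sigma y_j\ge\frac{\kappa\sigma^2}{u_j}.$$
Thus $\beta\ge2\sqrt{b_{j+2}b_{j+3}}\ge2\kappa\sigma\sqrt\Lambda$. Combining the two bounds on $\beta$ with (2),
$$p\beta\ge c_0\kappa\alpha\,p^2\max\{\ell^5,\sqrt\Lambda\}\ge4\kappa\alpha.\tag{6}$$

At an interior node $i$ of $B'$ we have $(Au)_i\le\alpha+p\sum_Bu_j$. So (3), (5) and (6) give
$$(1+\kappa)W_i|b_i|-|b_{i-1}|-|b_{i+1}|=-p\beta+\kappa(Au)_i\le-p\beta/2.$$
At an interior node $j$ of the first half of $B$, equation (3) gives
$$(1+\kappa)W_jb_j-b_{j-1}-b_{j+1}=-p\gamma-\kappa(Au)_j\le-p\gamma.$$
Apply Lemma 4.2 to the corresponding principal submatrices of $H'$. We get $\gamma\ge c_1p\beta n^3/2$ and $\beta\ge c_1p\gamma\ell^3$. Thus $c_1^2p^2\ell^3n^3\le2$, again contradicting (2). ∎

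## Appendix C: Proof of Theorem 4.5

Put $v:=\mu(T)$ and $\chi:=w(S,T)$, so that $0<\chi\le2\phi v$. Define
$$\rho:=\frac{\psi v}4,\qquad M:=\frac{64\chi v}{\rho^2},\qquad\kappa:=\frac{\rho^2}{64v^2}=\frac{\psi^2}{1024}.$$
Then $\kappa\le1$ and $\kappa Mv=\chi$.

**Step 1: Both clusters are well connected.** Split $S$ or $T$ into two nonempty parts, with weight $w_0$ between them. The part of larger volume and its complement in $V$ both have volume at least $v/2$. Hence $\psi\le2(w_0+\chi)/v$. Since $\phi\le1$, we have $\psi\ge512\phi$, and so $w_0\ge\rho$.

Delete the tail $Y\cup\{r\}$ to obtain a connected graph $G'=(V',E')$. Let $T':=T\cap V'$, which contains $o$. Every split of $T'$ also cuts weight at least $\rho$, because the tail can be placed on the side of $o$.

**Step 2: An extremal choice of node weights.** For a positive vector $a$ on $V'$, put $C_{ij}:=A_{ij}a_ia_j$ and
$$\mathcal E_a(h):=\sum_{ij\in E'}C_{ij}\big[(h_i-h_j)^2+\kappa(h_i^2+h_j^2)\big],\qquad\mathcal E(a):=\min_{h_o=1}\mathcal E_a(h).$$
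The minimizer is the unique solution of $h_o=1$ and
$$\sum_jC_{ij}\big((1+\kappa)h_i-h_j\big)=0\qquad(i\ne o).\tag{7}$$
By the maximum principle and connectivity, $0<h\le1$.

Let $z\in S$ have no neighbor in $T$. Define $a^0$ to be $M$ on $T'$ and $1$ on $S\setminus\{z\}$, with $a^0_z:=1+240M\chi/(\kappa d_z)$. Call $a$ *admissible* if $a=M$ on $T'$ and $a\ge a^0$ on $S$. Define the penalty
$$X_i(a):=Ma_i\Big(w(\{i\},T)+\frac{\chi}{|S|a_i^0}\Big),\qquad X(a):=\sum_{i\in S}X_i(a).$$
Then $X(a^0)=2M\chi$. Testing with the indicator of $T'$ gives, for admissible $a$,
$$\mathcal E(a)\le(1+\kappa)X(a)+\kappa M^2v\le2X(a)+M\chi.$$

The continuous function $\mathcal E-3X$ is thus at most $M\chi-X$, and it attains its maximum over admissible vectors. Fix a maximizer $a$ and its potential $h$. The maximum is at least $-3X(a^0)=-6M\chi$, so
$$X(a)\le7M\chi,\qquad\mathcal E(a)\le15M\chi.\tag{8}$$

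For $j\in T'$, every level in $(h_j,1)$ splits $T'$. Step 1 and Cauchy–Schwarz give
$$\rho(1-h_j)\le\sum_{ik\in E',\ i,k\in T'}A_{ik}|h_i-h_k|\le\frac{\sqrt{v\,\mathcal E(a)}}M\le\rho\sqrt{15/64}.$$
Also $\kappa a_zd_zh_z^2\le\mathcal E(a)$. Therefore
$$h>\tfrac12\text{ on }T',\qquad h_z<\tfrac14.\tag{9}$$

**Step 3: Raising the weights on a layer.** Fix $t\in[\frac14,\frac12]$ and $g>0$. Let $\mathcal F$ be the set of edges $ij$ inside $S$ with $h_i>t\ge h_j$ and $h_i-h_j\le g$. Put
$$\mathcal I(t,g):=\sum_{ij\in\mathcal F}C_{ij}(h_i-h_j).$$

**Claim.** For every vector $\xi$, we have $\mathcal E_a(\xi)\ge\sum_{ij\in\mathcal F}C_{ij}(h_i-h_j)\xi_i^2$.

*Proof.* The AM–GM inequality gives Picone's inequality
$$(\xi_i-\xi_j)^2\ge(h_i-h_j)\Big(\frac{\xi_i^2}{h_i}-\frac{\xi_j^2}{h_j}\Big).$$
Let $U:=\{h\le t\}$, which does not contain $o$. In $\mathcal E_a(\xi)$, keep the difference terms of edges meeting $U$ and the $\kappa$-terms of nodes in $U$. Apply Picone's inequality to the former. By (7), the coefficient of $\xi_j^2$ vanishes for each $j\in U$. What remains is
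$$\sum_{i\notin U,\ j\in U}C_{ij}(h_i-h_j)\,\xi_i^2/h_i.$$
All its terms are nonnegative, and $h_i\le1$. This proves the claim.

Obtain $a'$ by multiplying $a_i$ by $\sqrt{1+g/\kappa}$ for every $i\in S$ with $|h_i-t|\le g$. This vector is admissible. No $C_{ij}$ decreases, and on $\mathcal F$ each increases by $gC_{ij}/\kappa$.

If $h'_o=1$, then $\mathcal E_a(h')=\mathcal E(a)+\mathcal E_a(h'-h)$. By the claim,
$$\mathcal E_{a'}(h')\ge\mathcal E(a)+\sum_{ij\in\mathcal F}C_{ij}(h_i-h_j)\big[(h_i'-h_i)^2+(h_i')^2\big].$$
The bracket is at least $h_i^2/2\ge1/32$. Thus $\mathcal E(a')\ge\mathcal E(a)+\mathcal I(t,g)/32$. Maximality of $a$ now gives
$$\mathcal I(t,g)\le96\big(X(a')-X(a)\big)\le96\sqrt{g/\kappa}\sum_{i\in S:\ |h_i-t|\le g}X_i(a).$$
Integrate over $t$. The definition of $\mathcal I$ also gives $\int\mathcal I(t,g)\,dt\le\mathcal E(a)$. With (8), we obtain
$$\int_{1/4}^{1/2}\mathcal I(t,g)\,dt\le M\chi\min\{1344\,g^{3/2}\kappa^{-1/2},\ 15\}.\tag{10}$$

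**Step 4: A level separates the clusters.** Let $P(t)$ be the total original weight of the edges $ij$ inside $S$ with $h_i>t\ge h_j$. Inside $S$ we have $C_{ij}\ge A_{ij}$. Since $\int_\eta^\infty\eta g^{-2}dg=1$ for $\eta>0$,
$$P(t)\le\int_0^\infty\mathcal I(t,g)\,g^{-2}\,dg.$$
Use (10), splitting the integral at $g=\kappa^{1/3}$. As $M\chi\le2^{14}\rho\phi^2\psi^{-3}$ and $\kappa^{-1/3}=2^{10/3}\psi^{-2/3}$,
$$\int_{1/4}^{1/2}P(t)\,dt\le2703\,M\chi\,\kappa^{-1/3}\le2^{29}\rho\,\phi^2\psi^{-11/3}\le\frac\rho{16}.$$
So $P(t)<\rho$ for some $t\in[\frac14,\frac12]$. By Step 1, this level does not split $S$. Together with (9), this yields
$$h\le\tfrac12\text{ on }S,\qquad h>\tfrac12\text{ on }T'.\tag{11}$$

**Step 5: Realization by a correction.** Define $u:=a$ on $V'$, $u_r:=0$, and $u:=-a_oA_{ro}/A_{ro'}$ on $Y$. Then $(Au)_r=0$. Set $W_i:=(Au)_i/u_i>0$ for $i\ne r$, and let $W_r>0$ be free. For every value of $W_r$ we have $Au=Wu$.

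Deleting row and column $r$ from $W^{-1/2}AW^{-1/2}$ leaves two irreducible blocks. Each has a positive eigenvector with eigenvalue $1$, so $1$ is the largest eigenvalue of each. By interlacing, $\lambda_2\le1$.

The eigenvalue $\lambda_1$ is continuous in $W_r$. It tends to $1$ as $W_r\to\infty$, and to $\infty$ as $W_r\to0$. Choose $W_r$ so that $\lambda_1=1+\kappa$. Then $\lambda_2=1$, with eigenvector $W^{1/2}u$.

This eigenvalue is simple. Indeed, $(W-A)(u\mathbf 1_{V'})$ is a nonzero vector supported at $r$, so every null vector of $W-A$ vanishes at $r$. Such a vector is then a multiple of $u$ on each block, and the equation at $r$ makes the two multiples equal.

Let $x:=W^{-1/2}\mathbf u_1$, rescaled so that $x_o=a_o$. On $V'\setminus\{o\}$, the equation $Ax=(1+\kappa)Wx$ says that $x/a$ satisfies (7). Hence $x=ah$ on $V'$. Up to a positive factor, $f=u/x$. This equals $1/h$ on $V'$ and is nonpositive on the tail. By (11), $u/x\ge2$ on $S$ and $u/x<2$ on $T$.

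Finally, multiply $W$ by a scalar so that $W_i\ge d_i$ for all $i$, and set $\tau_i:=W_i-d_i$. ∎

## Appendix D: Proofs of Lemma 5.1 and Theorem 5.2

**Lemma 5.1(i).** If a cluster is empty or two centers coincide, at most $K-1$ distinct centers are in use. Some point then has positive cost, and placing the spare center on it lowers the objective.

Suppose that a point $z$ is equally close to its own center $c$ and to another center $c'$. Reassigning it gives another optimal solution with the same centers. So $c'$ is the mean of its cluster both with and without $z$. This forces $z=c'$ and hence $c=c'$, a contradiction.

**Lemma 5.1(ii).** By (i), a line strictly separates the clusters. If they are not split by an angular threshold, the points form three consecutive nonempty groups $P_1,P_2,P_3$, and the clusters are $P_1\cup P_3$ and $P_2$. Let the groups have sizes $n_i$ and means $m_i$.

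For $z_i\in P_i$, the inscribed angle at $z_2$ is obtuse. Averaging over independent uniform choices of the $z_i$ gives
$$\langle m_1-m_2,\,m_3-m_2\rangle=\mathbb E\langle z_1-z_2,\,z_3-z_2\rangle-\mathbb E\|z_2-m_2\|^2<0.$$
Merging groups $i$ and $j$ raises the cost by $\Delta_{ij}:=\frac{n_in_j}{n_i+n_j}\|m_i-m_j\|^2$. Therefore
$$\Delta_{13}>\frac{n_3}{n_1+n_3}\,n_1\|m_1-m_2\|^2+\frac{n_1}{n_1+n_3}\,n_3\|m_3-m_2\|^2\ge\min\{\Delta_{12},\Delta_{23}\}.$$
This contradicts optimality. ∎

**Theorem 5.2.** We first show that the output is not the partition into the $K$ paths.

In the RSC setting, the normalized rows lie on an open half circle, with angle increasing in $f$. They are not all equal, since $F$ has rank two. By Lemma 5.1(ii) the output is a sweep cut, and Lemma 4.3 applies.

In the ASCENT setting, the graph has an induced matching of five edges, so $\lambda_5>0$. Thus $F$ has rank five and there are at least five distinct normalized rows. One component supports at most two of the five eigenvectors.

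- If it supports at most one, all its normalized rows coincide. By Lemma 5.1(i), they belong to one cluster.
- If it supports two, these are its two leading eigenvectors. Its normalized rows lie on an open half circle, ordered by the ratio of these eigenvectors. If its two paths were output clusters, they would be an optimal $2$Means solution for those rows. Lemmas 5.1(ii) and 4.3 exclude this.

In both settings the output therefore splits a path. Some cluster has boundary weight at least $1$ and volume at most $4\mu_0$, so the average conductance is at least $1/(16\mu_0)$. On the other hand, $\bar\phi_K\le16p\ell n/\mu_0$. The estimates in the proof of Theorem 4.4 finish the argument. ∎

## Appendix E: Proof of Theorem 5.3

Fix a large $k$. Let $G$ be the graph of family (i), or two copies of it, according to the setting. Its weights are at most $1$ and its degrees lie in $[1,2.5]$.

Replace each node $i$ by a set $V_i$ of $d$ nodes. Join each pair in $V_i\times V_j$ independently with probability $A_{ij}$. The resulting simple graph $G_d$ has adjacency matrix $A\otimes\mathbf 1\mathbf 1^T+\Xi$, where the upper-triangular entries of $\Xi$ are independent, centered and bounded.

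As $d\to\infty$ we have $\mathbb E\operatorname{tr}\Xi^4=O(d^3)$, so $\|\Xi\|=o(d)$ with probability tending to one. By Hoeffding's inequality, with probability tending to one all degrees in $V_i$ are $d\,d_i+o(d)$. Fix outcomes with both properties. For large $d$, they satisfy $d_{\max}\le3d_{\min}$ and
$$0<\bar\phi_K(G_d)\le32p\ell n/\mu_0=O(k^{-11/2}).$$

Since $\mu_0=\Theta(k^3)$, it suffices to show that, for large $d$, every permitted correction gives average conductance at least $1/(32\mu_0)$. Suppose this fails along a sequence of values of $d$, corrections and outputs. We pass to subsequences as needed.

**Convergence of the embedding.** For $y\in V_i$, define
$$\bar W_i:=\Big(\sum_{y'\in V_i}W_{y'}^{-1}\Big)^{-1},\qquad Q_{yi}:=(\bar W_i/W_y)^{1/2},$$
and let all other entries of $Q$ be zero. Then $Q^TQ=I$. Because $R$ is fixed, $W_y=\Theta(d)$ uniformly. Hence $\bar W_i=\Theta(1)$, $Q_{yi}=\Theta(d^{-1/2})$ for $y\in V_i$, and
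$$\big\|L_\tau-Q\,\bar W^{-1/2}A\bar W^{-1/2}Q^T\big\|=o(1).$$

We may assume that $\bar W$ converges to a positive diagonal matrix. Let $\bar L$ be the corresponding normalized matrix of $G$. Its five leading eigenvalues are positive, and by Weyl's inequality those of $L_\tau$ converge to them. It follows that, along a subsequence, $\|\mathbf u_r-Q\bar{\mathbf u}_r\|\to0$ for leading orthonormal eigenvectors $\bar{\mathbf u}_r$ of $\bar L$. In the ASCENT setting, we may assume that each $\mathbf u_r$ stays on the same component.

Let $\tilde F_i$ be the normalized rows of the limiting embedding. For all but $o(d)$ nodes $y\in V_i$, the normalized row of $y$ is within $o(1)$ of $\tilde F_i$. Indeed, a component supporting one of the selected eigenvectors supports its Perron vector, so its limiting rows are nonzero. On any other component, the rows are exactly zero in both graphs.

**Convergence of the clustering.** We may assume that the output centers converge to $c_1,\dots,c_K$, and that the fraction of $V_i$ in cluster $r$ converges to $\pi_{ir}$. The $K$Means cost divided by $d$ then converges to
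$$\sum_{i,r}\pi_{ir}\|\tilde F_i-c_r\|^2.$$
This is at most the optimal cost for the points $\tilde F_i$, since any clustering of $G$ can be lifted to $G_d$. Consequently, every assignment $i\mapsto r$ supported by $\pi$ is optimal with these centers.

By Lemma 5.1(i), $\pi$ takes only the values $0$ and $1$, and it defines an optimal clustering of $G$ with nonempty clusters. By Appendix D, that clustering has average conductance at least $1/(16\mu_0)$. The outputs on $G_d$ differ from its lift in $o(d)$ nodes. Since $\|\Xi\|=o(d)$, their average conductances converge to that of this clustering. This is a contradiction. ∎
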